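# HAZARD RATE ESTIMATION FROM CENSORED DATA WITH AN UNKNOWN ERROR LAW: MINIMAX RATES UNDER BOUNDED FOLLOW-UP

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate a hazard rate from one sample of right censored durations measured with additive error, when neither the error law nor the censoring law is known. We show that the censoring indicator can replace the missing information on the error. We assume that follow-up is bounded, that the hazard rate is positive at the origin, and that two Fourier transforms satisfy a coprimality condition. For the censoring laws we consider, this condition holds on an open dense set of hazard rates. Suppose that the survival function of the censoring time vanishes to the integer order $q$ at the end of follow-up, that the hazard rate has smoothness $\beta\ge\max(q,1)$, and that the error is ordinary smooth of order $\alpha$. Then the minimax rate of the integrated squared risk is
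$$n^{-2\beta/(2\beta+2\alpha+2(q-1)_++1)}.$$
For $q=0$ and $q=1$, which cover a fixed maximal follow-up and uniform staggered entry, this is also the minimax rate with a known error law. For $q\ge2$ it is strictly slower. One estimator attains this rate as well as the optimal rate for Gaussian errors. It depends on $q$ and on the bounds defining the parameter class, but not on $\beta$ or on the error law. Its computation is not addressed.

**Keywords.** Blind deconvolution; Censored data; Hazard rate; Measurement error; Minimax rate.

**AMS Subject Classification 2020:** Primary 62G05; secondary 62N01, 62C20.

## 1. Introduction

We observe $n$ independent copies $(Y_j,\delta_j)$ of the pair
$$Y=(X\wedge C)+\varepsilon,\qquad \delta=\mathbb 1_{X\le C}.\tag{1}$$
The lifetime $X\ge0$, the censoring time $C>0$ and the error $\varepsilon$ are independent. The model describes durations whose time origin is misdated: all recorded times are shifted, but one still knows whether the event took place. The function to estimate is the hazard rate $h$ of $X$. The laws of $C$ and of $\varepsilon$ are both unknown, and no other data are available.

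With a known error law, Comte, Samson and Stirnemann (2018) estimate $h$ by a quotient of deconvolution estimators. Comte, Mabon and Samson (2017) use a regression contrast on spline spaces. For errors of ordinary smoothness $\alpha$ and hazard rates of smoothness $\beta$, they obtain the rate $n^{-2\beta/(2\beta+2\alpha+1)}$ under a condition on the spline bias, and they conjecture that it is optimal. Xiong, Chen and Fan (2026) estimate the survival function under a known privacy noise. Van Keilegom and Kekeç (2024) treat censored data with a Gaussian error of unknown variance.

Without censoring, an unknown error law is usually handled through a sample of pure errors (Johannes, 2009), replicates (Delaigle, Hall and Meister, 2008), a parametric form (Butucea and Matias, 2005; Kneip, Simar and Van Keilegom, 2015) or symmetry (Delaigle and Hall, 2016). The closest work is that of Gassiat, Le Corff and Lehéricy (2022), who deconvolve multivariate signals with dependent components from an unknown noise with independent components. Applied to $(Y,\delta)$, their identifiability theorem covers model (1), up to translation, when $X\wedge C$ is bounded and the two entire functions $\Phi,G$ defined below have no common zero. Their rates are logarithmic, as are those of the related estimator of Capitao-Miniconi, Gassiat and Lehéricy (2024).

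Our starting point is a remark of Comte, Mabon and Samson: the error does not affect $\delta$. The censored and the uncensored observations are therefore two different signals blurred by the same noise. We determine exactly how much this costs, in terms of rates, compared with knowing the noise. We need bounded follow-up, $h(0)>0$, and a quantitative form of the absence of common zeros. The answer depends on how the censoring law ends. If $\mathbb P(C>t)$ behaves like $(\tau-t)^q$ at its endpoint $\tau$, with $q$ an integer, and if $\beta\ge q\vee1$, then not knowing the error law replaces $\alpha$ by $\alpha+(q-1)_+$ in the minimax rate.

In particular, nothing is lost when $q\in\{0,1\}$. In these two cases the regularity required of the censoring law does not increase with $\beta$. The error need not be symmetric or centred, it needs no moments, and its characteristic function may vanish. On the other hand, the assumption $h(0)>0$ excludes durations with an initial risk-free period, such as the length of pregnancy.

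The determinant in our contrast is the cross-relation of blind channel identification (Xu, Liu, Tong and Kailath, 1995). Bézout identities are classical in deconvolution from several known kernels (Berenstein and Yger, 1983). The new steps are a stability inequality for the hazard rate that loses no power of the frequency cut-off, and the lower bound for $q\ge2$.

Section 2 gives the assumptions and defines the estimator. Section 3 contains the stability inequality and the upper and lower risk bounds. Section 4 applies them to common study designs. All proofs are in Section 5.

## 2. Estimation procedure

### 2.1. Notation and assumptions

For a function or a finite measure $f$, we write $f^*(z)=\int e^{izx}f(\mathrm dx)$, with $z$ complex when this makes sense. The spectrum of $f$ is the support of its Fourier transform. Convolution is denoted by $\star$ and the distributional derivative on $\mathbb R$ by $D$, so that $(Df)^*=-izf^*$. The norms of $\mathbb L^2(\mathbb R)$ and $\mathbb L^2(I)$ are $\|\cdot\|$ and $\|\cdot\|_I$. The open upper and lower half-planes are $\mathbb C_+$ and $\mathbb C_-$. We write $f_\varepsilon^*$ for the characteristic function of $\varepsilon$, whether or not $\varepsilon$ has a density. The estimation interval is $A=[0,1]$.

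The parameter $\theta$ consists of $h$ and the law of $C$. Let $\tau$ be the right endpoint of the support of $C$; it is unknown. Let $\mu$ be the law of $U=X\wedge C$, and set $S(t)=\mathbb P(U>t)\mathbb 1_{t\ge0}$. Then $g=hS$ is the density of $\mathbb P(U\in\cdot\,,\delta=1)$. For Lipschitz $h$ and finite $\tau$, define the entire functions
$$\Phi=\mu^*=1+izS^*,\qquad G=g^*,\qquad \Gamma=-izG=(Dg)^*=h(0)+(h'S)^*-(h\mu)^*.\tag{2}$$

Fix integers $q\ge0$ and $d\ge1$ and a constant $L\ge1$. For $\beta\in[1,d]$, let $\Theta(\beta)$ be the set of parameters that satisfy the three assumptions below. These sets decrease as $\beta$ increases.

**Assumption (A1).** The restriction of $h$ to $[0,\tau]$ extends to a function on $\mathbb R$, also written $h$, such that $\|h\|_\infty\le L$, $\|h'\|_\infty\le L$ and $\|\Delta_y^dh\|_\infty\le Ly^\beta$ for $0<y\le1$. Here $\Delta_y^d$ is the difference operator of order $d$ and step $y$.

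**Assumption (A2).** $\tau\le L$, $h(0)\ge1/L$ and $\mathbb P(U\ge1)\ge1/L$. If $q\ge1$, then also $|u\Phi(u)|\le L$ for real $u$.

**Assumption (A3).** There are functions $\sigma_\pm,\rho_\pm$, holomorphic and bounded by $L$ on $\mathbb C_\pm$, such that
$$\sigma_+\Phi+\rho_+\Gamma=1\ \text{ on }\mathbb C_+,\qquad \sigma_-\Phi+\rho_-\Gamma=e^{i\tau z}(1+iz)^{-q}\ \text{ on }\mathbb C_-.$$

A condition like (A3) is needed for the following reason. If $U=U_0+\xi$ with $\xi$ independent of $(U_0,\delta)$, then $\xi$ could equally be counted as part of the error. In that case every zero of $\mathbb E e^{iz\xi}$ is a common zero of $\Phi$ and $G$. For usual censoring laws, common zeros are the only obstruction to (A3), as we now state.

We say that $C$ *ends at order $q$* if $1<\tau<\infty$ and the following holds.

- For $q=0$: $C$ has an atom at $\tau$ and a density on $[0,\tau)$.
- For $q\ge1$: on $(0,\infty)$, the $q$-th weak derivative of $t\mapsto\mathbb P(C>t)$ is a function of bounded variation with a nonzero jump at $\tau$.

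In both cases $\mathbb P(C>t)\sim c(\tau-t)^q$ as $t\uparrow\tau$, with $c>0$.

**Proposition 2.1.** *Let $C$ end at order $q$. Let $\mathcal H$ be the set of nonnegative $h$ in the Sobolev space $W^{q\vee1,\infty}([0,\tau])$ with $h(0)>0$.*

*(i) For $h\in\mathcal H$, (A2) and (A3) hold for some $L$ if and only if $\Phi$ and $G$ have no common zero in $\mathbb C$. In that case one value of $L$ serves for a neighbourhood of $h$ in $\mathcal H$.*

*(ii) There is no common zero if $h$ is constant. For any $h\in\mathcal H$, there is none for the hazard rate $h+c$, except for at most countably many $c\ge0$.*

*Thus (A2) and (A3) hold, for some $L$, on an open dense subset of $\mathcal H$.*

We turn to the error. For $B\ge1$, let $\mathcal E(B)$ be the set of laws such that
$$\mathbb P(\varepsilon\in I)\le B|I|^{1/B}\ \text{ for every interval }I,\qquad |f_\varepsilon^*|\ge1/B\ \text{ on }[-1/B,1/B].$$
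Every law with a Hölder continuous distribution function belongs to some $\mathcal E(B)$. For $\alpha>0$, let $\mathcal E_\alpha(B)$ be the set of laws in $\mathcal E(B)$ for which
$$E=\{u\in\mathbb R:\ |f_\varepsilon^*(u)|\ge B^{-1}(1+|u|)^{-\alpha}\}\tag{3}$$
meets every interval of length one in measure at least $1/B$. These classes contain the ordinary smooth laws, such as the Laplace and Gamma laws. They also contain the uniform laws, with $\alpha=1$.

### 2.2. Definition of the contrast

Let $V_\theta=(\Phi,G)$, a function with values in $\mathbb C^2$. It does not vanish on $\mathbb R$, because (A3) gives $|\Phi|+|\Gamma|\ge1/L$ there by continuity. Independence gives
$$\psi(u):=\mathbb E\big[(1,\delta)e^{iuY}\big]=f_\varepsilon^*(u)V_\theta(u).$$
Whatever the error law, $\psi(u)$ therefore lies on the complex line spanned by $V_\theta(u)$. With $\hat\psi(u)=n^{-1}\sum_j(1,\delta_j)e^{iuY_j}$, we define
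$$\gamma_{n,M}(\theta)=\int_{-M}^M\operatorname{dist}^2\big(\hat\psi(u),\mathbb CV_\theta(u)\big)\,\mathrm du=\int_{-M}^M\frac{|\det(\hat\psi(u),V_\theta(u))|^2}{|V_\theta(u)|^2}\,\mathrm du.\tag{4}$$

### 2.3. The estimator

Let $m_n=\lceil\exp\sqrt{\log n}\,\rceil$ and $\mathcal M_n=\{m_n,\dots,n\}$. Call $\theta$ *compatible* if
$$\gamma_{n,M}(\theta)<9M/n\quad\text{for all }M\in\mathcal M_n.$$
Let $\hat\beta$ be the largest point of the grid $\{1+j/\log n:\ j=0,1,\dots\}\cap[1,d]$ for which $\Theta(\hat\beta)$ contains a compatible parameter. Choose such a parameter $\hat\theta$, and let $\hat h$ be its hazard rate. If there is none, set $\hat h=0$. The idea of taking a smoothest element of a multiscale confidence set goes back to Nemirovskii (1985).

The choice can be made measurably. In each class, fix a sequence of parameters whose functions $V_\theta$ are dense for the uniform norm on $[-n,n]$, and take the first compatible one. The procedure uses $q$, $d$ and $L$ only.

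## 3. Risk bounds and optimality

### 3.1. A stability inequality

**Theorem 3.1.** *There is a constant $\mathfrak C=\mathfrak C(q,d,L)$ such that, for all $\beta\in[1,d]$, all $\theta,\tilde\theta\in\Theta(\beta)$ and all $M\ge1$,*
$$\|h-\tilde h\|_A^2\le\mathfrak C\Big(M^{-2\beta}+\int_{-M}^M(1+u^2)^q\,\big|\det\big(V_\theta(u),V_{\tilde\theta}(u)\big)\big|^2\,\mathrm du\Big).\tag{5}$$
*Moreover, for parameters in $\Theta(1)$ and arbitrary error laws, the law of $(Y,\delta)$ determines $S$, $g$ and the law of $\varepsilon$.*

The bias term involves only the smoothness of the hazard rate. The functions $g$ and $S$ jump at $0$ and may be much rougher than $h$ elsewhere.

### 3.2. Risk bounds

**Theorem 3.2.** *Let $\beta\in[1,d]$, $\alpha>0$ and $B\ge1$. The following bounds hold for all $\theta\in\Theta(\beta)$ and $n\ge n_0$, where $n_0$ and $\mathfrak C$ depend only on $q,d,L,B,\alpha$.*

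*(a) For every error law in $\mathcal E_\alpha(B)$,*
$$\mathbb E\|\hat h-h\|_A^2\le\mathfrak C\,n^{-2\beta/(2\beta+2\alpha+2(q-1)_++1)}.$$

*(b) If the error law belongs to $\mathcal E_\alpha(B)$ and is known, the estimator obtained by replacing (4) with $\|\hat\psi-f_\varepsilon^*V_\theta\|^2_{[-M,M]}$ has risk at most $\mathfrak C\,n^{-2\beta/(2\beta+2\alpha+1)}$.*

*(c) For every error law in $\mathcal E(B)$, the estimator of Section 2.3 satisfies*
$$\mathbb E\|\hat h-h\|_A^2\le\mathfrak C\,(\log\log n/\log n)^{2\beta}.$$

### 3.3. Lower bounds and discussion of the rates

The three rates are optimal, even if the censoring law is given. For (b) we use the following condition on the error: for some $\lambda\ge0$ and $c_0>0$, we have $\mathbb Ee^{\lambda|\varepsilon|}<\infty$ and
$$|f_\varepsilon^*(u\pm i\lambda)|\le c_0^{-1}(1+|u|)^{-\alpha},\qquad \mathbb P(|\varepsilon-x|\le1/4)\ge c_0e^{-2\lambda|x|},\tag{6}$$
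for all real $u$ and all $x$ in the support of $\varepsilon$. Laplace and Gamma laws satisfy it, with $\lambda$ equal to three quarters of their exponential rate. Uniform laws satisfy it with $\lambda=0$.

**Theorem 3.3.** *Let $q\vee1\le\beta\le d$. Fix a law of $C$ that ends at order $q$ and has $C\ge1$ a.s., and let $L$ be large enough. For a set $\mathcal F$ of error laws, let*
$$\mathcal R_n(\mathcal F)=\inf_{\check h}\ \sup\ \mathbb E\|\check h-h\|_A^2,$$
*where the infimum is over all estimators, and the supremum is over $\mathcal F$ and over the elements of $\Theta(\beta)$ with this censoring law. In each case below there is $c>0$ such that, for large $n$:*

*(a) $\mathcal R_n(\mathcal E_\alpha(B))\ge c\,n^{-2\beta/(2\beta+2\alpha+2(q-1)_++1)}$, if $B$ is large enough;*

*(b) $\mathcal R_n(\mathcal F)\ge c\,n^{-2\beta/(2\beta+2\alpha+1)}$, if $\mathcal F$ is a single law satisfying (6);*

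*(c) $\mathcal R_n(\mathcal F)\ge c\,(\log\log n/\log n)^{2\beta}$, if $\mathcal F$ is a single nondegenerate Gaussian law.*

**Discussion of the rates.** Parts (b) and (c) of Theorem 3.3 adapt classical lower bounds (Fan, 1991; Meister, 2007). Part (b) confirms, on our classes, the optimality conjectured by Comte, Mabon and Samson (2017).

The main conclusion comes from comparing (a) with (b). For $q\le1$, an estimator that ignores both nuisance laws matches, up to a constant, the minimax risk with both laws known. For $q\ge2$, ignorance of the error law costs exactly $q-1$ degrees of ill-posedness. This cost is paid on $A$, although it is caused by the behaviour of $C$ at $\tau$, outside $A$. For Gaussian errors there is no loss in rate for any $q$.

## 4. Illustrations

If $h$ is a constant $h_0$, then (2) gives
$$f_\varepsilon^*(u)=\mathbb E\big[(1-iu\delta/h_0)\,e^{iuY}\big]$$
for every bounded censoring time. This is the simplest case in which the indicator reveals the error law.

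The table gives the minimax rates for three designs when $\alpha=2$, the order of the Laplace law. It assumes (A1)–(A3), with $L$ and $B$ large and $\beta\ge q\vee1$.

| Design | $q$ | Error law known | Error law unknown |
|---|---|---|---|
| Maximal follow-up $\tau$, possibly with drop-out times that have a density | 0 | $n^{-2\beta/(2\beta+5)}$ | $n^{-2\beta/(2\beta+5)}$ |
| Uniform entry times, fixed closing date | 1 | $n^{-2\beta/(2\beta+5)}$ | $n^{-2\beta/(2\beta+5)}$ |
| Symmetric triangular entry times, fixed closing date | 2 | $n^{-2\beta/(2\beta+5)}$ | $n^{-2\beta/(2\beta+7)}$ |

When the error law is unknown, recruitment that starts at full intensity thus gives a faster rate than recruitment that starts gradually.

## 5. Proofs

In Sections 5.1 and 5.2, $\lesssim$ hides constants that depend only on $q,d,L$. In Section 5.3 they may also depend on $B$ and $\alpha$. An equality between functions up to $O(x)$ means that their difference has $\mathbb L^2(\mathbb R)$ norm $\lesssim x$.

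### 5.1. About the smoothing kernel

Let $K$ be a real even Schwartz function with $0\le K^*\le1$, $K^*=1$ on $[-1/2,1/2]$ and $K^*=0$ outside $(-1,1)$. Put $K_M=MK(M\cdot)$. To $M\ge1$ we attach the length $\ell=M^{-2d/(2d+1)}$. It satisfies
$$\ell^{\beta+1/2}\le M^{-\beta},\qquad\sqrt\ell\le M^{-1/3},\qquad M\ell=M^{1/(2d+1)}.$$
Since $K$ is a Schwartz function, for $N\in\{M,M/4\}$ and $0\le j\le q$ we have
$$\int_{|y|>\ell}|D^jK_N(y)|\,\mathrm dy\lesssim M^{-d}.\tag{7}$$
Hence, if $I^\ell$ is the $\ell$-neighbourhood of a set $I$,
$$\|K_N\star f\|_I\lesssim\|f\|_{I^\ell}+M^{-d}\|f\|.\tag{8}$$

**Lemma 5.1.** *Let $\eta$ satisfy the bounds of (A1) with $2L$ in place of $L$.*

*1) For all $N>0$, $\|\eta-K_N\star\eta\|_\infty\lesssim N^{-\beta}$.*

*2) If $\ell\le1/3$, then $\sqrt\ell\,\sup_{[0,1+\ell]}|\eta|\lesssim\|\eta\|_{[2\ell,1]}+M^{-\beta}$.*

*Proof.* 1) We have $\|\Delta_y^d\eta\|_\infty\lesssim|y|^\beta$ for all $y$. So the function $\eta-(-1)^d\int\Delta_y^d\eta\,K_{N/2}(y)\,\mathrm dy$ is at uniform distance $\lesssim N^{-\beta}$ from $\eta$. It is the convolution of $\eta$ with a kernel whose spectrum lies in $[-N/2,N/2]$, so convolution with $K_N$ leaves it unchanged. The claim follows.

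2) Each $t\in[0,1+\ell]$ lies in an interval $I$ of length $3\ell$ that contains an interval $J\subset[2\ell,1]$ of length $\ell$. By Whitney's theorem (DeVore and Lorentz, 1993, Chapter 6), the best uniform approximation on $I$ by polynomials of degree less than $d$ is bounded by a constant times the $d$-th modulus of smoothness at $|I|$. Some such polynomial $p$ therefore has $\sup_I|\eta-p|\lesssim\ell^\beta$. Equivalence of norms on polynomials gives $\sup_I|p|\lesssim\ell^{-1/2}\|p\|_J$. Thus $\sqrt\ell\,|\eta(t)|\lesssim\|\eta\|_J+\ell^{\beta+1/2}$. □

### 5.2. Proof of Theorem 3.1

The statement is symmetric, so we assume $\tilde\tau\le\tau$. Since $\|h-\tilde h\|_A\le2L$, it is enough to prove (5) for $M$ larger than a constant. Set
$$a=\tilde g-g,\qquad b=\tilde S-S,\qquad\eta=\tilde h-h.$$
The functions $a$ and $b$ are bounded and supported in $[0,\tau]$. By (2), $Dg$ is a measure of total variation $\lesssim1$, and
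$$r:=\det(V_\theta,V_{\tilde\theta})=\Phi a^*+\Gamma b^*.$$
Put $e_M=M^{-\beta}+\|(1+iu)^qr\|_{[-M,M]}$. We have to show that $\|\eta\|_A\lesssim e_M$.

*Step 1. The difference is generated by a function concentrated near zero.* Take $\sigma_\pm,\rho_\pm$ from (A3) for $\theta$, and use their boundary values on $\mathbb R$. Define
$$\Omega_+^*=\rho_+a^*-\sigma_+b^*,\qquad\Omega_-^*=e^{-i\tau z}(\rho_-a^*-\sigma_-b^*).$$
These belong to the Hardy spaces $H^2(\mathbb C_+)$ and $H^2(\mathbb C_-)$ respectively. By the Paley–Wiener theorem, $\Omega_+$ is supported in $[0,\infty)$ and $\Omega_-$ in $(-\infty,0]$. Also $\|\Omega_\pm\|\lesssim1$. The first identity of (A3) gives
$$a^*=\Gamma\Omega_+^*+\sigma_+r,\qquad b^*=-\Phi\Omega_+^*+\rho_+r.\tag{9}$$
Inserting (9) in the definition of $\Omega_-^*$ and using the second identity of (A3), we obtain
$$(1+iu)^q\Omega_-^*-\Omega_+^*=(1+iu)^qe^{-i\tau u}(\rho_-\sigma_+-\sigma_-\rho_+)\,r.\tag{10}$$

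This already proves identifiability. If two models give the same law to $(Y,\delta)$, then $r$ vanishes near $0$, hence everywhere. By (10), the square integrable function $\Omega_+=(1-D)^q\Omega_-$ is supported in $\{0\}$, so it is zero. Then $a=b=0$ by (9), and $\psi=f_\varepsilon^*V_\theta$ determines $f_\varepsilon^*$.

In general, let
$$W=K_M\star\Omega_+,\qquad x_M=\|W\|\lesssim1,\qquad w=W\mathbb 1_{[-\ell,\ell]}.$$
By (7) and the support of $\Omega_+$, we have $\|W\|_{(-\infty,-\ell)}\lesssim M^{-d}$. By (10),
$$W=\big((1-D)^qK_M\big)\star\Omega_-+O(e_M),$$
so (7) and the support of $\Omega_-$ give $\|W\|_{(\ell,\infty)}\lesssim e_M$. Hence $W=w+O(e_M)$, and (9) yields
$$K_M\star a=w\star Dg+O(e_M),\qquad K_M\star b=-w\star\mu+O(e_M).\tag{11}$$

*Step 2. Passing to the hazard rate.* Let $N=M/4$ and
$$\zeta=a-hb=\eta\tilde S.$$
The spectrum of $b-K_M\star b$ lies in $\{|u|\ge2N\}$, and that of $K_N\star h$ lies in $[-N,N]$. Their product is therefore annihilated by convolution with $K_N$. Lemma 5.1, 1) then gives $K_N\star[h(b-K_M\star b)]=O(M^{-\beta})$. Since $K_N=K_N\star K_M$, it follows from (11) that
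$$K_N\star\zeta=K_N\star\big[w\star Dg+h\cdot(w\star\mu)\big]+O(e_M).$$
By (2), the bracket at the point $t$ equals
$$h(0)w(t)+\big(w\star(h'S)\big)(t)+\int\big(h(t)-h(s)\big)w(t-s)\,\mu(\mathrm ds).$$
The second term has norm at most $\|h'S\|\int|w|\lesssim\sqrt\ell\,\|w\|$. In the third term $|t-s|\le\ell$, so its norm is at most $L\ell\|w\|$. With $\bar e_M=e_M+M^{-1/3}\|w\|$, we conclude that
$$K_N\star\zeta=h(0)\,K_N\star w+O(\bar e_M).\tag{12}$$

*Step 3. Away from the origin.* Let $y=\|\eta\|_{[2\ell,1]}$. By (8),
$$\|K_N\star w\|_{\{|t|>2\ell\}}\lesssim M^{-d}.\tag{13}$$
So (12) gives $\|K_N\star\zeta\|_{[2\ell,1]}\lesssim\bar e_M$.

To remove the smoothing, set $\eta_1=K_{N/4}\star\eta$, $S_1=K_{N/4}\star\tilde S$ and
$$f=\zeta-\eta_1S_1=(\eta-\eta_1)S_1+\eta(\tilde S-S_1).$$
The spectrum of $\eta_1S_1$ lies in $[-N/2,N/2]$, so $\zeta-K_N\star\zeta=f-K_N\star f$. The function $\tilde S$ takes values in $[0,1]$ and has total variation $2$. Hence $\|\tilde S(\cdot+s)-\tilde S\|^2\le2|s|$ and $\|\tilde S-S_1\|\lesssim M^{-1/2}$. By (8) and both parts of Lemma 5.1,
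$$\|\zeta-K_N\star\zeta\|_{[2\ell,1]}\lesssim M^{-\beta}+M^{-1/2}\sup_{[0,1+\ell]}|\eta|\lesssim M^{-\beta}+(M\ell)^{-1/2}y.$$
Since $\tilde S\ge1/L$ on $[0,1)$, we get
$$y\le L\|\zeta\|_{[2\ell,1]}\lesssim\bar e_M+(M\ell)^{-1/2}y.$$
For large $M$ the last term is absorbed in the left side. Lemma 5.1, 2) controls $\eta$ on $[0,2\ell]$, and so
$$\|\eta\|_A\lesssim\bar e_M.\tag{14}$$

*Step 4. Near the origin, and iteration.* We now use $h(0)\ge1/L$. From (12), (13) and (8),
$$\|K_N\star w\|\lesssim\|K_N\star\zeta\|_{[-2\ell,2\ell]}+\bar e_M\lesssim\|\zeta\|_{[-3\ell,3\ell]}+\bar e_M.$$
As $\zeta$ vanishes on $(-\infty,0)$, the last norm is at most $\|\eta\|_A$. Also $K_N\star\Omega_+=K_N\star W=K_N\star w+O(e_M)$. With (14) and $\|w\|\le x_M$, this shows that, for all large $M$,
$$\|\eta\|_A+x_{M/4}\lesssim e_M+M^{-1/3}x_M.$$
Apply this inequality successively at $M,M/4,\dots,M/4^{3d-1}$. Since $e_{M/4^j}\le4^{jd}e_M$ and $x_M\lesssim1$, induction gives
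$$\|\eta\|_A+x_{M/4^j}\lesssim e_M+M^{-j/3},\qquad1\le j\le3d.$$
The case $j=3d$ is (5). □

### 5.3. Proof of Theorem 3.2

Let $Z_M=\|\hat\psi-\psi\|_{[-M,M]}$.

**Lemma 5.2.** *If the error law is in $\mathcal E(B)$ and $n\ge n_0(B)$, the event*
$$\mathcal G=\{Z_M<3\sqrt{M/n}\ \text{ for all }M\in\mathcal M_n\}$$
*has probability at least $1-1/n$.*

The lemma is proved in Section 5.3.1. Since $\|\hat h-h\|_A\le2L$, the complement of $\mathcal G$ contributes at most $4L^2/n$ to the risk. From now on we work on $\mathcal G$.

The true parameter is compatible, because $\gamma_{n,M}(\theta)\le Z_M^2$. So $\theta$ and $\hat\theta$ both belong to $\Theta(\beta_0)$, where $\beta_0$ is the largest grid point not exceeding $\beta$. Note that $M^{-\beta_0}\le eM^{-\beta}$ for $1\le M\le n$. Set
$$r=\det(V_\theta,V_{\hat\theta}),\qquad R(u)=(1+iu)^{q\wedge1}r(u).$$
Theorem 3.1 gives
$$\|\hat h-h\|_A\lesssim M^{-\beta}+M^{(q-1)_+}\|R\|_{[-M,M]},\qquad1\le M\le n.\tag{15}$$
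By (2) and (A2), $|V_{\hat\theta}(u)|\lesssim(1+|u|)^{-(q\wedge1)}$. Hence $|R|\lesssim1$ on $\mathbb R$, and
$$|f_\varepsilon^*R|\lesssim\operatorname{dist}(\psi,\mathbb CV_{\hat\theta})\le|\hat\psi-\psi|+\operatorname{dist}(\hat\psi,\mathbb CV_{\hat\theta}).$$
Since $\hat\theta$ is compatible,
$$\|f_\varepsilon^*R\|_{[-M,M]}\lesssim\sqrt{M/n},\qquad M\in\mathcal M_n.\tag{16}$$

*Proof of (a).* As in Meister (2008), bounded support compensates for the zeros of $f_\varepsilon^*$. We use the Logvinenko–Sereda theorem (see Kovrijkine, 2001). It states that $\|f\|\le\mathfrak C\|f\|_E$ whenever $f\in\mathbb L^2$ has spectrum in an interval of length $l$ and $E$ meets every unit interval in measure at least $1/B$. The constant depends only on $l$ and $B$.

Apply it to $\kappa R$, where $\kappa=K\star\mathbb 1_{[-2M,2M]}$ and $E$ is the set (3). The spectrum of $\kappa R$ lies in an interval of length $2L+2$. The function $\kappa$ is bounded. For large $M$, it is at least $1/2$ on $[-M,M]$ and satisfies $\|\kappa\|_{\{|u|>3M\}}\lesssim M^{-d-q}$. If $3M\in\mathcal M_n$, then (16) gives
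$$\|R\|_{[-M,M]}\lesssim\|R\|_{E\cap[-3M,3M]}+M^{-d-q}\lesssim M^\alpha\sqrt{M/n}+M^{-d-q}.$$
Insert this in (15) with $M=\lceil n^{1/(2\beta+2\alpha+2(q-1)_++1)}\rceil$. This value is admissible for large $n$ and gives (a).

*Proof of (b).* With the modified contrast, $\theta$ is again compatible, and
$$\|f_\varepsilon^*(V_{\hat\theta}-V_\theta)\|_{[-M,M]}\le6\sqrt{M/n},\qquad M\in\mathcal M_n.$$
In the notation of Section 5.2, $V_{\hat\theta}-V_\theta=\pm(iub^*,a^*)$. Repeat the previous argument for $a^*$ and $b^*$, with $E$ replaced by $E\setminus[-1/(4B),1/(4B)]$. This gives
$$\|a^*\|_{[-M,M]}+\|b^*\|_{[-M,M]}\lesssim M^\alpha\sqrt{M/n}+M^{-d}.$$
Thus (11) holds with $w=0$ and $e_M=M^{-\beta_0}+M^\alpha\sqrt{M/n}$. Steps 2 and 3 of Section 5.2 then give $\|\hat h-h\|_A\lesssim e_M$. Take $M=\lceil n^{1/(2\beta+2\alpha+1)}\rceil$.

*Proof of (c).* We extrapolate by polynomials, following Meister (2007). By (16) with $M=m_n$, we have $\|r\|_{[-1/B,1/B]}\lesssim n^{-1/3}$. Let
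$$k=\lfloor\log n/(4\log\log n)\rfloor,\qquad M=k/(2e^2L),$$
and let $r_k$ be the Taylor polynomial of $r$ at $0$ of degree $k-1$. The function $r$ is the transform of a signed measure on $[0,2L]$ of total variation at most $2$. Hence
$$|r(u)-r_k(u)|\le2(2L|u|)^k/k!\le2\big(|u|/(eM)\big)^k.$$
A polynomial $p$ of degree less than $k$ satisfies $\sup_{[-x,x]}|p|\le k(2x)^k\|p\|_{[-1,1]}$ for $x\ge1$, by the inequalities of Chebyshev and Nikolskii. For large $n$ we have $(2BM)^k\le n^{1/4}$, and so
$$\sup_{[-M,M]}|r|\lesssim e^{-k}+k(2BM)^k\big(n^{-1/3}+(eBM)^{-k}\big)\lesssim k\big(n^{-1/12}+(2/e)^k\big).$$
This decreases faster than any power of $M$. By (15), $\|\hat h-h\|_A\lesssim M^{-\beta}$. □

#### 5.3.1. Proof of Lemma 5.2

We use Talagrand's inequality in the form of Bousquet (2002). Let $\xi_j$ be i.i.d. in a separable Hilbert space, with $\|\xi_j\|\le H$ and $\mathbb E|\langle\xi_j,t\rangle|^2\le v$ for all unit vectors $t$. Then $Z=\|n^{-1}\sum_j(\xi_j-\mathbb E\xi_j)\|$ satisfies, with probability at least $1-e^{-x}$,
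$$Z\le\mathbb EZ+\sqrt{2x(v+4H\,\mathbb EZ)/n}+2Hx/(3n).\tag{17}$$

Take $\xi_j=(1,\delta_j)e^{iuY_j}$ on $[-M,M]$. Then $H=2\sqrt M$ and $\mathbb EZ_M\le2\sqrt{M/n}$. For a unit vector $t$, we have $\langle\xi_j,t\rangle=T_1(Y_j)+\delta_jT_2(Y_j)$, where $T_1,T_2$ have spectrum in $[-M,M]$ and $\|T_1\|^2+\|T_2\|^2=2\pi$. For a partition of $\mathbb R$ into intervals $I$ of length $1/M$,
$$\sum_I\sup_I|T_k|^2\le M\|T_k\|^2+2\|T_k\|\,\|T_k'\|\le3M\|T_k\|^2.$$
Since $\mathbb P(Y\in I)\le BM^{-1/B}$, we can take $v=12\pi BM^{1-1/B}$.

With $x=2\log n$, the last two terms of (17) are $o(\sqrt{M/n})$, uniformly in $M\ge m_n$. A union bound over $\mathcal M_n$ ends the proof. □

### 5.4. Proof of Proposition 2.1

(i) Assumption (A3) excludes common zeros in the two open half-planes, and on the real line by continuity. Conversely, assume that $\Phi$ and $G$ have no common zero. Since $\Phi(0)=1$, neither have $\Phi$ and $\Gamma$. Assumption (A2) holds for large $L$, because $\tau>1$ and, for $q\ge1$, $\mu$ has a density of bounded variation.

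We first find a polynomial $p$ of degree less than $q$ such that
$$F=(1+iz)^q\Phi-p\Gamma$$
is the transform of a finite signed measure on $[0,\tau]$ with an atom at $\tau$. For $q=0$, take $p=0$. For $q\ge1$, the function $S^{(q)}$ has bounded variation on $(0,\infty)$ and jumps at $\tau$, while $g^{(q)}$ is bounded there. Integration by parts on $(0,\infty)$ gives two facts.

- The function $(1+iz)^q\Phi$ is a polynomial of degree less than $q$, plus the transform of a finite measure on $[0,\tau]$ with an atom at $\tau$.
- For $0\le j<q$, the function $(-iz)^j\Gamma$ is a polynomial with leading term $h(0)(-iz)^j$, plus the transform of a bounded function on $[0,\tau]$.

Since $h(0)>0$, a triangular system determines $p$ so that the polynomial parts cancel.

Next, the measure $(h(\tau)-h)\mu$ has a density. By (2) and the Riemann–Lebesgue lemma,
$$\Gamma+h(\tau)\Phi\to h(0)\quad\text{as }|z|\to\infty\text{ in any half-plane }\{\operatorname{Im}z\ge-y_0\}.$$
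If $q\ge1$, then also $\Phi\to0$ there, so $\Gamma\to h(0)$. If $q=0$, then $F=\Phi$. Together with the absence of common zeros, this shows that $|\Phi|+|\Gamma|$ is bounded below on $\mathbb C_+$, and that $|F|+|\Gamma|$ is bounded below on each strip $\{-y_0\le\operatorname{Im}z\le0\}$.

As $\operatorname{Im}z\to-\infty$, dominated convergence shows that $e^{-i\tau z}F(z)$ tends to the mass of the atom at $\tau$, uniformly in $\operatorname{Re}z$. Therefore $|e^{-i\tau z}F|+|e^{-i\tau z}\Gamma|$ is bounded above and below on $\mathbb C_-$.

We now use the corona theorem (Carleson, 1962). If $f_1,f_2$ are holomorphic on a half-plane with $c\le|f_1|+|f_2|\le1/c$, then $s_1f_1+s_2f_2=1$ for holomorphic functions $s_1,s_2$ bounded in terms of $c$ only. Applied to $(\Phi,\Gamma)$ on $\mathbb C_+$, it gives $\sigma_+$ and $\rho_+$. Applied on $\mathbb C_-$, it gives $s_1F+s_2\Gamma=e^{i\tau z}$. The second identity of (A3) then holds with the bounded functions
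$$\sigma_-=s_1,\qquad\rho_-=(s_2-s_1p)(1+iz)^{-q}.$$

The coefficients of $p$ depend continuously on $h\in\mathcal H$. So do, in total variation, the measures whose transforms are $\Phi$, $\Gamma$, $F$ and, for $q\ge1$, $z\Phi$. All the bounds above are thus locally uniform in $h$.

(ii) If $h\equiv h_0$, then $\Phi-izG/h_0=1$, so there is no common zero. In general, replacing $h$ by $h+c$ multiplies $S(t)$ by $e^{-ct}$. With $z'=z+ic$, the new transforms are
$$\Phi_c(z)=\Phi(z')+cS^*(z'),\qquad G_c(z)=G(z')+cS^*(z').$$
At a common zero, $z'$ is a zero of $\Phi-G$. This entire function equals $\mathbb P(\delta=0)>0$ at the origin, so it has at most countably many zeros. For each of them, the equation $\Phi(z')+cS^*(z')=0$ has at most one solution $c$, because $S^*(z')=0$ implies $\Phi(z')=1$. □

### 5.5. Proof of Theorem 3.3

In this section, constants may depend on everything except $n$, $M$, the perturbation and a small number $c>0$. The index $0$ refers to the parameter with $h\equiv1$.

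Let $v\in C^d(\mathbb R)$ be supported in $[1/4,3/4]$ and satisfy
$$\int v=0,\qquad\|v^{(j)}\|_\infty\lesssim cM^{j-\beta}\quad(0\le j\le d).\tag{18}$$
Give $X$ the density $e^{-t}+v(t)$ on $[0,\infty)$. Its hazard rate is
$$h_v(t)=1-\frac{\mathrm d}{\mathrm dt}\log\Big(1-e^t\int_0^tv\Big).$$
The function $h_v-1$ is supported in $[1/4,3/4]$ and satisfies the derivative bounds of (18). Hence
$$\|\Delta_y^dh_v\|_\infty\lesssim cM^{-\beta}\min\big(1,(My)^d\big)\le cy^\beta.$$
Since $\beta\ge q\vee1$, the distance from $h_v$ to $1$ in $W^{q\vee1,\infty}$ is $\lesssim c$. By Proposition 2.1, the perturbed parameter belongs to $\Theta(\beta)$ when $L$ is large and $c$ is small.

Because $C\ge1$, the perturbation adds $v$ to $g_0$ and leaves $\mathbb P(U\in\cdot\,,\delta=0)$ unchanged. Thus $V_v=V_0+v^*(1,1)$. Finally, the formula $f_X=h\exp(-\int_0^\cdot h)$ shows that
$$\|h_v-h_{\tilde v}\|_A\gtrsim\|v-\tilde v\|.\tag{19}$$

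*A family of perturbations.* Let $m\ge\alpha+q$ be an integer, and let $\phi$ be the $m$-th derivative of a nonzero real function in $C_c^\infty((0,1))$. For an integer $M$ and $s\in\{0,1\}^M$, set
$$\Omega_s(t)=cM^{-\beta}\sum_{k=0}^{M-1}s_k\,\phi(4Mt-M-k).$$
This function is supported in $[1/4,1/2]$ and has norm $\lesssim cM^{-\beta}$. It is the $m$-th derivative of a function supported in the same interval, with norm $\lesssim cM^{-\beta-m}$. Use the first bound for $|u|>M$ and the second for $|u|\le M$. For $0\le\alpha'\le m$ and fixed $\lambda$, this gives
$$\int|\Omega_s^*(u\pm i\lambda)|^2(1+|u|)^{-2\alpha'}\,\mathrm du\lesssim c^2M^{-2\beta-2\alpha'}.\tag{20}$$

Let $\vartheta$ be smooth, equal to $1$ on $(-\infty,1/8]$ and to $0$ on $[1/4,\infty)$. Put $g_1=\vartheta g_0$, which is also the density of $\vartheta\mu_0$. Define
$$v_s=D\Omega_s\star g_1=\Omega_s+\Omega_s\star g_1',$$
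where $g_1'$ is the derivative on $(0,\infty)$, extended by zero. Then $v_s$ is supported in $[1/4,3/4]$ and satisfies (18). As $g_1'$ has bounded variation, $\|\Omega_s\star g_1'\|\lesssim cM^{-\beta-1}$.

For $M\ge8$, the Varshamov–Gilbert lemma provides at least $2^{M/8}$ vectors $s$, including $0$, at mutual Hamming distance at least $M/8$. By (19), for large $M$ their hazard rates are at mutual distance $\gtrsim cM^{-\beta}$. Let $P_s$ be the law of one observation. Suppose that
$$\chi^2(P_s,P_0)\lesssim c^2M^{-2\beta-2\alpha'}.\tag{21}$$
With $M=\lceil n^{1/(2\beta+2\alpha'+1)}\rceil$, the Kullback divergences of the $n$-samples are then $\lesssim c^2M$. For small $c$, Fano's method (Tsybakov, 2009, Theorem 2.5) gives a lower bound of order $n^{-2\beta/(2\beta+2\alpha'+1)}$. It remains to prove (21) with the right value of $\alpha'$.

*Proof of (b).* Let $\nu$ be the error law, the same for all $s$. By (6), $g_0\star\nu(x)\gtrsim e^{-2\lambda|x|}$ on the support of $v_s\star\nu$. Parseval's formula gives
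$$\chi^2(P_s,P_0)=\int\frac{(v_s\star\nu)^2}{g_0\star\nu}\lesssim\sum_\pm\int\big|(v_s^*f_\varepsilon^*)(u\pm i\lambda)\big|^2\,\mathrm du.$$
On these two lines $|v_s^*|\lesssim|\Omega_s^*|$. So (6) and (20) give (21) with $\alpha'=\alpha$.

*Proof of (a).* Let $f_0$ be the symmetric Gamma density, with $f_0^*(u)=(1+u^2)^{-\alpha/2}$. It is positive, decreasing in $|x|$, and equivalent to a multiple of $|x|^{\alpha/2-1}e^{-|x|}$ at infinity. It belongs to $\mathcal E_\alpha(B)$ for large $B$, and it satisfies (6) with $\lambda=3/4$. For $q\le1$, the claim therefore follows from (b).

For $q\ge2$, we let the error law absorb most of the perturbation. Put $\omega=D\Omega_s$, so that $\|\omega\|_\infty\lesssim c$. We have $\int_{x-1}^{x+1}f_0\lesssim f_0(x)$ for all $x$. For small $c$, it follows that $|\omega|\star f_0\le f_0/3$. We also have $|\omega^*|\le1/2$ on the strip $|\operatorname{Im}z|\le\lambda$. Define
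$$f_s=\sum_{j\ge0}(-\omega)^{\star j}\star f_0.$$
Then $|f_s-f_0|\le f_0/2$ and $f_s^*=f_0^*/(1+\omega^*)$. Since $\omega^*(0)=0$, the function $f_s$ is a probability density. It belongs to $\mathcal E_\alpha(B)$ for a large $B$ that does not depend on $s$ or $M$.

Use the error density $f_s$ together with the perturbation $v_s$. As $v_s^*=\omega^*g_1^*$, the transforms of the observed laws satisfy
$$\psi_s-\psi_0=f_s^*\big(V_0+\omega^*g_1^*(1,1)\big)-f_s^*(1+\omega^*)V_0=-f_s^*\,\omega^*\,\big(V_0-g_1^*(1,1)\big).$$
The coordinates of the last factor are the transforms of $(1-\vartheta)\mu_0$ and $(1-\vartheta)g_0$. These vanish near the origin, and $C$ ends at order $q$, so their $q$-th derivatives are finite measures. Hence, on the strip,
$$|\psi_s-\psi_0|(z)\lesssim|\Omega_s^*(z)|\,(1+|z|)^{1-q-\alpha}.$$
Under $P_0$, the subdensities of $Y$ on $\{\delta=0\}$ and on $\{\delta=1\}$ are both $\gtrsim e^{-2\lambda|x|}$. Parseval's formula and (20) now give (21) with $\alpha'=\alpha+q-1$.

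*Proof of (c).* We may assume that $\varepsilon$ is centred. Let $\sigma^2$ be its variance and $f_\varepsilon$ its density. Take $M=\lceil2\log n/\log\log n\rceil$. With $P_M^{(j,j)}$ the Jacobi polynomials, set
$$v(t)=cM^{1/2-\beta}(1-x^2)_+^{d+1}P_M^{(d+1,d+1)}(x),\qquad x=4t-2.$$
The moments of $v$ of order less than $M$ vanish. For fixed $j\ge1$, Rodrigues' formula and Theorem 7.32.2 of Szegő (1975) give
$$\frac{\mathrm d}{\mathrm dx}\big[(1-x^2)^jP_k^{(j,j)}\big]=-2(k+1)(1-x^2)^{j-1}P_{k+1}^{(j-1,j-1)},\qquad\sup_{[-1,1]}(1-x^2)^j|P_k^{(j,j)}|\lesssim k^{-1/2}.$$
Thus (18) holds. Darboux's asymptotic formula (Szegő, 1975, Theorem 8.21.8) gives $\|v\|\gtrsim cM^{-\beta}$.

By Jensen's inequality, $g_0\star f_\varepsilon\gtrsim f_\varepsilon(\cdot-1/2)$. Therefore
$$\chi^2(P_v,P_0)\lesssim\iint v(s)v(t)\,e^{(s-1/2)(t-1/2)/\sigma^2}\,\mathrm ds\,\mathrm dt\lesssim\sum_{j\ge M}\frac{\sigma^{-2j}}{j!}=o(1/n).$$
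The total variation distance between the two $n$-sample laws tends to zero. Le Cam's two-point argument and (19) give a lower bound of order $M^{-2\beta}$. □
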